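# On Erasures, Defects, and Codes with Identical Weight Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary linear code corrects random erasures exactly as well as its dual masks random stuck-at defects. We ask how much of this duality remains when the erasure code and the dual of the masking code only share their weight distribution. A known inequality leads to one guarantee: if the probability of block decoding failure vanishes at erasure probability $\alpha$, then the probability of masking failure vanishes at defect probability $\theta\alpha$, for every fixed $\theta<\ln 2$. We prove that the constant $\ln 2$ cannot be increased. To do so, we construct codes with exactly equal weight distributions that approach it as $\alpha\to0$. For every fixed $0<\alpha<1$ and every $\beta>(1+(\sqrt2-1)\alpha)^2-1$, we also construct such pairs in which one code achieves the capacity $1-\alpha$, while the other fails at $\beta$ with probability tending to one. Hence, the weight distribution does not determine whether a sequence of codes achieves capacity under block decoding.

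## I. Introduction

The binary erasure channel (BEC) of Elias [1] erases each bit with probability $\alpha$, and the decoder sees which bits are lost. Its capacity $1-\alpha$ is achieved by linear codes.

The binary defect channel (BDC) of Kuznetsov and Tsybakov [2] models a memory in which each cell is stuck at a uniformly random value with probability $\beta$. Only the encoder sees the defects. In additive encoding [3], it masks them by adding a word of a linear code $\mathcal C_0$.

Kim and Kumar [4] showed that the two problems are dual. They bounded the probability of decoding failure of a code $\mathcal C$ by its weight distribution $A_w$. They bounded the probability of masking failure by the same expression in the weight distribution $B_w$ of $\mathcal C_0^\perp$. Their Theorem 14 states that the two probabilities are equal whenever $A_w=B_w$ and $\alpha=\beta$. However, its proof takes $\mathcal C$ and $\mathcal C_0^\perp$ to be the same code, and the later version [5, Theorem 9] assumes this. Thus, we ask what the hypothesis $A_w=B_w$ actually implies.

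The probability of failure is an evaluation of the Tutte polynomial, which is known to be a finer invariant than the weight distribution [6]–[8]. Some difference between short codes is therefore to be expected. This says little about thresholds, since direct sums of a fixed nonzero code fail at every positive erasure probability.

Moreover, the weight distribution does constrain the threshold. It gives lower bounds on the threshold [9], [10]. Conversely, the inequalities of Samorodnitsky [11] and of Hązła, Samorodnitsky and Sberlo [12] bound the weight distribution of any code that corrects erasures well; see [13] for recent developments. To our knowledge, no two sequences of binary linear codes were known to have identical weight distributions and different erasure thresholds.

Our results are summarized in Table I. The first two rows follow from [11], [12] and a short variance argument. The last two rows are the main results. They show that the weight distribution determines the tolerable fraction of erasures or defects within a factor of $1/\ln2\approx1.44$, and that no smaller factor is valid for all $\alpha$. For a fixed $\alpha$, the range $2^\alpha-1\le\beta\le\varphi(\alpha)$ is left open, where

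$$\varphi(\alpha)=\bigl(1+(\sqrt2-1)\alpha\bigr)^2-1<\alpha. \tag{1}$$

**Table I.** Masking when $A_w=B_w$ and the probability of block decoding failure at $\alpha$ tends to zero

| Erasure probability | Defect probability | Probability of masking failure |
|---|---|---|
| Fixed | Fixed $\beta<2^\alpha-1$ | Tends to 0 (Theorem 3) |
| Arbitrary | $\theta\alpha$, fixed $\theta<\ln2$ | Tends to 0 (Theorem 3) |
| Fixed | Fixed $\beta>\varphi(\alpha)$ | Can tend to 1 (Theorem 8) |
| $\alpha\to0$ | $\theta\alpha$, fixed $\theta>\ln2$ | Can tend to 1 (Theorem 10) |

The difficulty is to move the threshold without changing any $A_w$. We join copies of a code by a few parity checks, in two ways that give the same weight distribution, and repeat this recursively. One way keeps the light codewords clustered, so that they are erased together and rarely. The other spreads them over disjoint blocks, where they are erased independently.

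The rest of the paper has four sections. Section II proves the guarantee, and Section III gives the constructions. Section IV presents numerical examples, and Section V concludes.

## II. Duality under Equal Weight Distributions

### A. Probabilities of Failure

All codes are binary and linear. Let $W_{\mathcal C}(z)=\sum_{\mathbf c\in\mathcal C}z^{\|\mathbf c\|}$, where $\|\cdot\|$ is the Hamming weight. Two codes are *isospectral* if they have the same length and the same $W$.

For a set $\mathcal E$ of positions, let $\mathcal C(\mathcal E)$ be the subcode supported in $\mathcal E$, and let $\nu=\dim\mathcal C(\mathcal E)$. We write $P_p$ and $\mathbb E_p$ when each position belongs to $\mathcal E$ independently with probability $p$. Define

$$F_{\mathcal C}(p)=1-\mathbb E_p\,2^{-\nu}.$$

This function is nondecreasing, and $\frac12P_p(\nu>0)\le F_{\mathcal C}(p)\le P_p(\nu>0)$.

On the BEC, the maximum likelihood decoder chooses among $2^\nu$ codewords. On the BDC with defect set $\mathcal U$, the stuck-at values that can be masked form a coset of codimension $\dim\mathcal C_0^\perp(\mathcal U)$. Thus, with $\mathcal C'=\mathcal C_0^\perp$, we have [4], [5]

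$$P(\text{decoding failure})=F_{\mathcal C}(\alpha),\qquad P(\text{masking failure})=F_{\mathcal C'}(\beta).$$

The condition $A_w=B_w$ says that $\mathcal C$ and $\mathcal C'$ are isospectral. Since both channels lead to the same function $F$, every result below also compares two codes on the BEC, or two codes on the BDC.

### B. Upper Bound on the Probability of Masking Failure

The following Lemma is known. We include a proof for completeness.

**Lemma 1 ([12], sharpening [11]).** For $0\le p\le1$, we have $\log_2W_{\mathcal C}(2^p-1)\le\mathbb E_p\,\nu$.

*Proof:* Let $W(z_1,\dots,z_n)=\sum_{\mathbf c\in\mathcal C}\prod_jz_j^{c_j}$. Fix all variables except $z_i$ in $[0,1]$, and write $W=a+bz_i$. The MacWilliams identity

$$W=\frac1{|\mathcal C^\perp|}\sum_{\mathbf c\in\mathcal C^\perp}\prod_j\bigl(1+(-1)^{c_j}z_j\bigr)$$

shows that $W\ge0$ at $z_i=-1$. Hence, $0\le b\le a$. By concavity, $1+(2^p-1)x\le(1+x)^p$ on $[0,1]$. Taking $x=b/a$ gives

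$$\log W|_{z_i=2^p-1}\le(1-p)\log W|_{z_i=0}+p\log W|_{z_i=1}.$$

Apply this to each variable in turn. At the indicator vector of $\mathcal E$, we have $W=2^\nu$. ∎

**Lemma 2.** If $\epsilon=P_\alpha(\nu>0)<1$ and $0<t<1$, then

$$\mathbb E_{t\alpha}\,\nu\le\frac{\epsilon}{(1-\epsilon)\ln(1/t)}.$$

*Proof:* We may assume that $\epsilon>0$. Let $\mu(p)=\mathbb E_p\nu$. For $p\le\alpha$, the Cauchy–Schwarz inequality gives $\mu^2\le\epsilon\,\mathbb E_p\nu^2$. Let $\delta_i\in\{0,1\}$ be the difference between the values of $\nu$ at $\mathcal E\cup\{i\}$ and $\mathcal E\setminus\{i\}$. Then

$$\frac{1-\epsilon}{\epsilon}\mu^2\le\operatorname{Var}_p\nu\le p(1-p)\sum_i\mathbb E_p\delta_i^2=p(1-p)\mu'(p),$$

where the second step is the Efron–Stein inequality. Thus, $(-1/\mu)'\ge(1-\epsilon)/(\epsilon p)$. Integrating from $t\alpha$ to $\alpha$ proves the claim. ∎

**Theorem 3.** Let $\mathcal C$ and $\mathcal C'$ be isospectral, let $F=F_{\mathcal C}(\alpha)<\frac12$, and let $0<t<1$. If $\beta\le2^{t\alpha}-1$, and in particular if $\beta\le t\alpha\ln2$, then

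$$F_{\mathcal C'}(\beta)\le\frac{2F\ln2}{(1-2F)\ln(1/t)}.$$

*Proof:* We have $\mathbb E_\beta|\mathcal C'(\mathcal E)|=W_{\mathcal C'}(\beta)=W_{\mathcal C}(\beta)$. By Jensen's inequality,

$$F_{\mathcal C'}(\beta)\le1-1/W_{\mathcal C}(\beta)\le\ln W_{\mathcal C}(\beta).$$

Now apply Lemma 1 with $p=t\alpha$ and Lemma 2 with $\epsilon\le2F$. ∎

## III. Codes with Identical Weight Distributions

### A. Recursive Construction

A *pattern* is a list $\mathbf H=(H_1,\dots,H_N)$ of $S\times S$ binary matrices. A *base* is a code $\mathcal A$ of length $b$, together with linear maps $\tau_1,\dots,\tau_L:\mathcal A\to\mathbb F_2^S$. For a word $\mathbf c$ consisting of blocks from $\mathcal A$, let $\sigma(\mathbf c)\in\mathcal A$ be the sum of its blocks.

*Construction:* Let $\mathcal C^{(0)}=\mathcal A$. For $1\le l\le L$, let

$$\mathcal C^{(l)}=\Bigl\{(\mathbf c_1,\dots,\mathbf c_N)\in(\mathcal C^{(l-1)})^N:\ \sum_{i=1}^NH_i\,\tau_l\sigma(\mathbf c_i)=\mathbf 0\Bigr\}. \tag{2}$$

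The resulting code $\mathcal C^{(L)}$ has $N^L$ blocks and is denoted by $\mathcal C[\mathbf H]$.

We will compare patterns with the same $N$ and $S$ on the same base. For a row vector $g\in\mathbb F_2^S$, let $Z(g)$ be the number of $i$ with $gH_i=\mathbf 0$.

- Two patterns are *strongly equivalent* if the multiset $\{gH_1,\dots,gH_N\}$ is the same for both, for every $g$.
- They are *weakly equivalent* if $Z(g)$ has the same distribution for both when $g$ is uniform.

For $\mathbf g=(g_{l+1},\dots,g_L)$, define the polynomial

$$u_l(\mathbf g)=\sum_{\mathbf c\in\mathcal C^{(l)}}(-1)^{\sum_{j>l}g_j\tau_j\sigma(\mathbf c)}z^{\|\mathbf c\|}.$$

The base is *uniform* if $u_0(\mathbf g)$ is the same for all $\mathbf g\ne\mathbf 0$.

**Lemma 4.** The codes $\mathcal C[\mathbf H]$ and $\mathcal C[\mathbf H']$ are isospectral if the patterns are strongly equivalent. The same holds if the patterns are weakly equivalent and the base is uniform.

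*Proof:* Writing the indicator of the condition in (2) as an average of characters gives

$$u_l(\mathbf g)=2^{-S}\sum_{g\in\mathbb F_2^S}\prod_{i=1}^Nu_{l-1}(gH_i,\mathbf g). \tag{3}$$

Strongly equivalent patterns give the same recursion (3), and hence the same $u_l$.

In the second case, suppose that $u_{l-1}$ is the same for both patterns, with value $X$ at zero and $Y$ elsewhere. Then $u_l(\mathbf g)=Y^N$ for $\mathbf g\ne\mathbf 0$, and

$$u_l(\mathbf 0)=2^{-S}\sum_gX^{Z(g)}Y^{N-Z(g)}.$$

Thus, the supposition also holds for $u_l$. In both cases, $u_L$ is the weight enumerator. ∎

The next two Lemmas bound the probability of failure from above and from below. The first uses a fractional moment, as in Gallager's bound [14]. For $0<\rho\le1$, let

$$a_\rho(\mathbf H)=\sum_{i=1}^N2^{-\rho\operatorname{rank}H_i}.$$

**Lemma 5.** Let $V_1,\dots,V_N$ be independent random finite binary vector spaces with $\mathbb E(|V_i|-1)^\rho=y\le1$. Let $T_i:V_i\to\mathbb F_2^S$ be random linear maps such that, given the spaces, $T_i(v)$ is uniform for each $v\ne0$. Let $K$ be the space of tuples $(v_1,\dots,v_N)$ with $\sum_iH_iT_i(v_i)=\mathbf 0$. Then

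$$\mathbb E(|K|-1)^\rho\le a_\rho(\mathbf H)\,y+2^Ny^2.$$

*Proof:* Let $X_J$ count the tuples in $K$ whose nonzero entries are indexed exactly by $J$. Then $(|K|-1)^\rho\le\sum_{J\ne\emptyset}X_J^\rho$.

For $J=\{i\}$, the conditional mean of $X_J$ is $2^{-\operatorname{rank}H_i}(|V_i|-1)$. Jensen's inequality gives $\mathbb EX_J^\rho\le2^{-\rho\operatorname{rank}H_i}y$.

For $|J|\ge2$, we have $X_J\le\prod_{i\in J}(|V_i|-1)$, so $\mathbb EX_J^\rho\le y^2$. ∎

**Lemma 6.** Suppose that $\mathcal A$ has redundancy at most $r$ and that $\mathbf H'$ has $N'$ matrices of rank $\kappa$. Then $\mathcal C[\mathbf H']$ has $(N')^L$ blocks with the following property: if one of them contains $e$ positions of $\mathcal E$, then $\nu\ge e-r-\kappa L$.

*Proof:* Index the blocks by $(i_1,\dots,i_L)$. The word that equals $\mathbf a$ on this block and zero elsewhere is a codeword if $\mathbf a\in\mathcal A$ and $H'_{i_l}\tau_l(\mathbf a)=\mathbf 0$ for all $l$. When every $H'_{i_l}$ has rank $\kappa$, these are at most $r+\kappa L$ linear conditions. ∎

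### B. Fixed Erasure Probability

The following patterns come from André's net replacement in finite translation planes [15]. The weak form of the same identity underlies the unextendible isometries of additive codes studied by Wood [16] and Dyshko [17].

**Lemma 7.** For every $\kappa\ge1$, there are strongly equivalent patterns with $N=2^\kappa+1$ such that $a_{1/2}(\mathbf H)=2$ and every matrix of $\mathbf H'$ has rank $\kappa$.

*Proof:* Let $Q=2^\kappa$ and $S=2\kappa$, and identify $\mathbb F_2^S$ with $\mathbb F_{Q^2}$. Let $\Gamma$ be the multiplicative subgroup of order $Q+1$. For $\omega\in\Gamma$, define

$$H_\omega(x)=\omega x+x,\qquad H'_\omega(x)=\omega x^Q+x.$$

Here $H_1=0$ and the other $Q$ maps $H_\omega$ are invertible, so $a_{1/2}(\mathbf H)=2$. The map $x\mapsto x^{Q-1}$ is $(Q-1)$-to-one from $\mathbb F_{Q^2}^*$ onto $\Gamma$. Thus, each $H'_\omega$ has a kernel of size $Q$ and has rank $\kappa$.

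Represent the functional $x\mapsto\operatorname{Tr}(gx)$ by $g$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Its compositions with $H_\omega$ and $H'_\omega$ are represented by $g\omega+g$ and $g^Q\omega^Q+g$. Since $g^Q\Gamma=g\Gamma$ and $\omega\mapsto\omega^Q$ permutes $\Gamma$, the two multisets agree. ∎

**Theorem 8.** Let $0<\alpha<1$ and $\varphi(\alpha)<\beta<1$. There is a sequence of isospectral pairs $(\mathcal C,\mathcal C')$, with rates tending to $1-\alpha$, such that

$$F_{\mathcal C}(\alpha)\to0,\qquad F_{\mathcal C'}(\beta)\to1.$$

*Proof:* Write $\varphi=\varphi(\alpha)$, and let

$$r_0=\log_2(1+\varphi),\qquad q=\frac{2\varphi}{1+\varphi},\qquad\Delta=q-r_0.$$

Let $d(\cdot\|\cdot)$ be the binary divergence in bits. Direct substitution gives $\Delta=d(q\|\varphi)$, so $0<\Delta<1$. The Appendix shows that

$$\Delta<\tfrac12\bigl(r_0-\log_2(1+\alpha^2)\bigr). \tag{4}$$

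By monotonicity, we may assume that $\varphi<\beta<q$. Then $d(q\|\beta)<\Delta$. Fix $\eta>0$ with $\Delta-2\eta>d(q\|\beta)$, and take the patterns of Lemma 7 with a fixed $\kappa\ge8/\eta$. Let $b\to\infty$, with

$$r=\lceil(r_0+\eta)b\rceil,\qquad L=\lfloor(\Delta-2\eta)b/\kappa\rfloor.$$

Since $L\le\eta b/8$, we have $3^L\le2^{\eta b/4}$ and $N^L\le2^{(\kappa+1)L}\le2^{\Delta b}$. The proof has four parts.

*1) Choice of the base.* Let $V^{(l)}=\sigma(\mathcal C^{(l)}(\mathcal E))\subseteq\mathcal A$, where the pattern $\mathbf H$ is used. Let $y_l=\mathbb E_\alpha(|V^{(l)}|-1)^{1/2}$.

Define $\mathcal A$ by $r$ independent uniform parity checks. By Jensen's inequality, the mean of $y_0$ over this choice is at most

$$2^{-r/2}\,\mathbb E_\alpha2^{|\mathcal E|/2}=2^{-r/2}\bigl(1+(\sqrt2-1)\alpha\bigr)^b\le2^{-\eta b/2}.$$

The mean of $W_{\mathcal A}(\alpha^2)-1$ is at most $2^{-r}(1+\alpha^2)^b$. By Markov's inequality, we can fix $\mathcal A$ such that

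$$y_0\le3\cdot2^{-\eta b/2},\qquad W_{\mathcal A}(\alpha^2)-1\le3\cdot2^{-r_0b}(1+\alpha^2)^b. \tag{5}$$

Next, choose $\tau_1,\dots,\tau_L$ in this order. Apply Lemma 5 to independent copies of $V^{(l-1)}$, where every $T_i$ is the restriction of one uniformly random $\tau_l$. The space $V^{(l)}$ is the image of $K$ under summation. Hence, some $\tau_l$ gives

$$y_l\le2y_{l-1}+2^Ny_{l-1}^2\le3y_{l-1},$$

provided that $y_{l-1}\le2^{-N}$. For large $b$, induction gives

$$y_l\le3^ly_0\le3\cdot2^{-\eta b/4},\qquad0\le l\le L. \tag{6}$$

*2) Decoding failure of $\mathcal C[\mathbf H]$.* A codeword supported in $\mathcal E$ with $\sigma(\mathbf c)\ne\mathbf 0$ exists with probability at most $y_L$, which tends to zero. It remains to consider nonzero codewords with $\sigma(\mathbf c)=\mathbf 0$.

Fix a block. The recursion divides the other blocks into $(N-1)L$ groups. For each $0\le l<L$, exactly $N-1$ of these groups carry words of $\mathcal C^{(l)}$. Let $U\subseteq\mathcal A$ be the sum of the corresponding copies of $V^{(l)}$. These copies are independent of each other and of the erasures in the fixed block. By (6),

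$$\mathbb E|U|^{1/2}\le\prod_{l<L}(1+y_l)^{N-1}\le2$$

for large $b$.

If $\mathbf c$ is supported in $\mathcal E$ and $\sigma(\mathbf c)=\mathbf 0$, then its fixed block lies in $U$. Given $U$, the probability that the erasures in this block cover a nonzero word of $U$ is at most

$$\sum_{\mathbf a\in U\setminus\{\mathbf 0\}}\alpha^{\|\mathbf a\|}\le|U|^{1/2}\bigl(W_{\mathcal A}(\alpha^2)-1\bigr)^{1/2}$$

by the Cauchy–Schwarz inequality. A union bound over the $N^L$ blocks gives

$$F_{\mathcal C[\mathbf H]}(\alpha)\le y_L+2\cdot2^{\Delta b}\bigl(W_{\mathcal A}(\alpha^2)-1\bigr)^{1/2}\to0,$$

where the limit follows from (4), (5) and (6).

*3) Masking failure of $\mathcal C[\mathbf H']$.* There are at least $2^{(\Delta-2\eta)b-\kappa}$ blocks. By Stirling's formula, each contains at least $qb$ defects with probability at least $2^{-b\,d(q\|\beta)-o(b)}$, independently of the others. By the choice of $\eta$, some block does so with probability tending to one. Lemma 6 then gives

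$$\nu\ge qb-r-\kappa L\ge\eta b-1.$$

Thus, $F_{\mathcal C[\mathbf H']}(\beta)\to1$.

*4) Rate.* The two codes are isospectral by Lemma 4. By [1], there are codes $\mathcal B$ whose rates tend to $1-\alpha$, with $F_{\mathcal B}(\alpha)\to0$ and with lengths growing faster than $bN^L$. Take $\mathcal C=\mathcal C[\mathbf H]\oplus\mathcal B$ and $\mathcal C'=\mathcal C[\mathbf H']\oplus\mathcal B$. Both $W$ and $1-F$ are multiplicative under direct sums, which completes the proof. ∎

### C. Small Erasure Probability

As $\alpha\to0$, the ratio $\varphi(\alpha)/\alpha$ tends to $2(\sqrt2-1)\approx0.83$. This value comes from the exponent $\rho=\frac12$ in Lemma 7. To reach $\ln2$, we need $\rho\to0$. For small $\alpha$, a uniform base is available, so weak equivalence is sufficient. The following Lemma uses this freedom.

**Lemma 9.** For every $0<\rho\le1$ and $0<\delta<1$, there are $\kappa\ge1$ and weakly equivalent patterns such that $a_\rho(\mathbf H)\le\frac12$ and $\mathbf H'$ has at least $2^{(1-\delta)\kappa}$ matrices of rank $\kappa$.

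*Proof:* Every subspace of codimension $d$ is the left kernel of a matrix of rank $d$. Thus, it suffices to construct two lists of subspaces, where $Z(g)$ counts the members that contain $g$.

Fix integers $h>2/\delta$ and $m>h/\rho$. Let $s\to\infty$, with $\kappa=hs$ and $S=ms$. Implied constants depend only on $h$ and $m$. We will first match the moments of $Z$ approximately, and then remove the remaining error.

*1) Moments.* Identify $\mathbb F_2^S$ with the binary polynomials of degree less than $S$. Let $\mathcal P$ be a set of irreducible polynomials with degrees in $[s,S]$. Each $f\in\mathcal P$ gives the subspace of its multiples, which has codimension $\deg f$.

For this list, $Z(g)\le m-1$ whenever $g\ne0$. For $1\le j<m$, counting common multiples gives

$$\psi_j(\mathcal P):=2^{-S}\sum_{g\ne0}\binom{Z(g)}j=\sum_{I\subseteq\mathcal P,\ |I|=j}\max\Bigl\{\prod_{f\in I}2^{-\deg f}-2^{-S},\,0\Bigr\}. \tag{7}$$

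Let $e_j(\mathcal P)$ and $p_j(\mathcal P)$ be the $j$-th elementary symmetric function and the $j$-th power sum of the numbers $2^{-\deg f}$. By (7),

$$0\le e_j(\mathcal P)-\psi_j(\mathcal P)\le|\mathcal P|^j2^{-S}. \tag{8}$$

Newton's identities give $p_j=\Phi_j(e_1,\dots,e_j)$, where the polynomial $\Phi_j$ is homogeneous of weight $j$ if $e_i$ has weight $i$. The map $(\Phi_1,\dots,\Phi_{m-1})$ has a polynomial inverse.

*2) The list for $\mathbf H'$.* For $1\le j<m$, define

$$\Lambda_j(t)=\prod_{1\le i<m,\ i\ne j}(1-2^it),\qquad B=\sum_{j=1}^{m-1}2^j\|\Lambda_j\|_1,$$

where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

Let $\mathcal P_0$ contain $B$ irreducible polynomials of each degree in $[s,S]$. Form $\mathcal P'$ by adding $2^{\kappa-2s}$ further irreducible polynomials of degree $\kappa$. These exist for large $s$, since there are $(1+o(1))2^d/d$ irreducible polynomials of degree $d$. Note that $2^{\kappa-2s}\ge2^{(1-\delta)\kappa}$.

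We have $p_1(\mathcal P')=O(2^{-s})$, and the added polynomials contribute $2^{-2s}$ to this sum. Hence, the terms of (7) that involve an added polynomial total $O(2^{-(j+1)s})$. Applying (8) to $\mathcal P_0$, we obtain

$$\psi_j(\mathcal P')=e_j(\mathcal P_0)+o(2^{-js}),\qquad e_j(\mathcal P_0)=O(2^{-js})$$

for $1\le j<m$. Let $p_j^*=\Phi_j(\psi_1(\mathcal P'),\dots,\psi_j(\mathcal P'))$. By homogeneity,

$$p_j^*-p_j(\mathcal P_0)=o(2^{-js}). \tag{9}$$

*3) The list for $\mathbf H$.* The constant $\Lambda_j(2^{-j})$ is nonzero. By (9), expansion in base $2^j$ gives integers $x_{j,d}$ with $|x_{j,d}|<2^j$ such that

$$\frac{p_j^*-p_j(\mathcal P_0)}{\Lambda_j(2^{-j})}=\sum_{d=s}^{S-m}x_{j,d}\,2^{-jd}+O(2^{-S}).$$

Define integers $\zeta_d$ by

$$\sum_d\zeta_dt^d=\sum_{j=1}^{m-1}\Lambda_j(t)\sum_{d=s}^{S-m}x_{j,d}\,t^d. \tag{10}$$

Then $|\zeta_d|\le B$, and $\zeta_d=0$ outside $[s,S]$. Let $\mathcal P$ contain $B+\zeta_d$ irreducible polynomials of each degree $d\in[s,S]$.

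Since $\Lambda_i(2^{-j})=0$ for $i\ne j$, evaluating (10) at $t=2^{-j}$ gives $p_j(\mathcal P)=p_j^*+O(2^{-S})$. The inverse of Newton's map is Lipschitz on bounded sets, so $e_j(\mathcal P)=\psi_j(\mathcal P')+O(2^{-S})$. By (8) and $|\mathcal P|\le2BS$,

$$2^S\bigl(\psi_j(\mathcal P)-\psi_j(\mathcal P')\bigr)=O(S^m),\qquad1\le j<m. \tag{11}$$

*4) Exact equality.* For $0\le v<m$, let $n_v$ and $n'_v$ count the nonzero $g$ with $Z(g)=v$ in the two lists. The sum $\sum_v\binom vj(n_v-n'_v)$ is zero for $j=0$. By (11), it is $O(S^m)$ for $1\le j<m$. This system is triangular with unit diagonal, so $n_v-n'_v=O(S^m)$.

Thus, the nonzero vectors for the two lists can be paired so that their values of $Z$ agree in all but $O(S^m)$ pairs. In each exceptional pair, let $g$ be the vector with the smaller value. Append the subspace $\{0,g\}$ to its list until the values agree. This takes fewer than $m$ copies and affects no other nonzero vector.

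Finally, append copies of $\{0\}$ to the shorter list until both lists have the same length $N$. Then $Z(0)=N$ for both, so the patterns are weakly equivalent.

For large $s$, we have $N\le2^{\kappa-2s}+O(S^m)\le2^\kappa$. Every appended subspace has codimension at least $S-1$. Therefore,

$$a_\rho(\mathbf H)\le2BS\,2^{-\rho s}+2^{\kappa-\rho(S-1)}.$$

This tends to zero because $\rho m>h$. ∎

**Theorem 10.** Let $\theta>\ln2$ and $\epsilon>0$. For every sufficiently small $\alpha>0$, there are isospectral $[n,k]$ codes $\mathcal C$ and $\mathcal C'$ such that

$$n-k\le(1+\epsilon)\alpha n,\qquad F_{\mathcal C}(\alpha)\le\epsilon,\qquad F_{\mathcal C'}(\theta\alpha)\ge1-\epsilon.$$

*Proof:* Choose $0<\eta<\epsilon$ and $0<\delta<1$ so small that $\xi=2\theta-1-2\eta$ satisfies

$$(1-\delta)\xi\ln2>\theta(2\ln2-1). \tag{12}$$

This is possible because (12) reduces to $\theta>\ln2$ when $\eta=\delta=0$. Choose $0<\rho\le1$ so small that

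$$2^\rho-1<(1+\eta)\rho\ln2, \tag{13}$$

and fix the patterns of Lemma 9. For a large number $\lambda$, let

$$r=\lceil(1+\eta)\lambda\rceil,\qquad L=\lfloor\xi\lambda/\kappa\rfloor,\qquad\Omega=\mathbb F_2^r\times(\mathbb F_2^S)^L.$$

*1) Choice of the base.* Let $b$ be the least multiple of $|\Omega|$ with $\alpha b\ge\lambda$. Give the $b$ positions labels $\omega_1,\dots,\omega_b\in\Omega$, using every label equally often. Define

$$(\tau_0(\mathbf a),\tau_1(\mathbf a),\dots,\tau_L(\mathbf a))=\sum_ia_i\omega_i,\qquad\mathcal A=\ker\tau_0.$$

A nonzero linear functional equals one on exactly half of the labels. Hence, for $\mathbf g\ne\mathbf 0$,

$$u_0(\mathbf g)=2^{-r}\sum_{g_0\in\mathbb F_2^r}\prod_{i=1}^b\bigl(1+(-1)^{(g_0,\mathbf g)\cdot\omega_i}z\bigr)=(1-z^2)^{b/2}.$$

The base is therefore uniform. By Lemma 4, $\mathcal C=\mathcal C[\mathbf H]$ and $\mathcal C'=\mathcal C[\mathbf H']$ are isospectral. Their length is $n=bN^L$. Since $N\ge2$, counting the parity checks gives

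$$n-k\le N^L(r+S)\le(1+\epsilon)\lambda N^L\le(1+\epsilon)\alpha n$$

for large $\lambda$.

*2) Poisson limit.* Fix $\lambda$ and let $\alpha\to0$. The dimension $\nu$ depends only on the number of erased positions with each label in each block. These are finitely many independent binomial variables, and each converges in total variation to a Poisson variable with mean $\lambda/|\Omega|$.

Thus, $F_{\mathcal C}(\alpha)$ converges to the probability of failure in the following model. Each block independently has a Poisson number of erased positions with mean $\lambda$, and their labels are independent and uniform. The same holds for $F_{\mathcal C'}(\theta\alpha)$ with mean $\theta\lambda$. It suffices to show that these two limits tend to 0 and 1 as $\lambda\to\infty$.

*3) Decoding failure of $\mathcal C$.* In the limiting model, let $y_l=\mathbb E(|\mathcal C^{(l)}(\mathcal E)|-1)^\rho$. By Jensen's inequality and (13),

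$$y_0\le2^{-\rho r}\exp\bigl(\lambda(2^\rho-1)\bigr)\to0.$$

The $N$ copies of $\mathcal C^{(l-1)}(\mathcal E)$ are independent and depend only on label components $0,\dots,l-1$. Component $l$ is independent of these, so $\tau_l\sigma$ is uniform at each of their nonzero words. Lemma 5 gives

$$y_l\le\tfrac12y_{l-1}+2^Ny_{l-1}^2.$$

Once $y_0\le2^{-N-1}$, induction shows that $y_L\le y_0$. The probability of failure is at most $y_L$, so it tends to zero.

*4) Masking failure of $\mathcal C'$.* Lemma 6 applies to at least $2^{(1-\delta)\xi\lambda-\kappa}$ blocks. By Stirling's formula, each has $\lceil2\theta\lambda\rceil$ defects with probability

$$\exp\bigl(-\theta\lambda(2\ln2-1)-o(\lambda)\bigr).$$

By (12) and independence, one of these blocks does so with probability tending to one. In that case, $\nu\ge2\theta\lambda-r-\kappa L\ge\eta\lambda-1$. Thus, the probability of failure tends to one. ∎

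**Corollary 11.** Fix $0<\theta\le1$, and consider the implication

$$F_{\mathcal C_j}(\alpha_j)\to0\quad\Longrightarrow\quad F_{\mathcal C'_j}(\theta\alpha_j)\to0.$$

If $\theta<\ln2$, it holds for all sequences of isospectral pairs and all $\alpha_j\in(0,1)$. If $\theta>\ln2$, it fails for some such sequence with $\alpha_j\to0$.

*Proof:* Use Theorem 3 with $t=\theta/\ln2$, and Theorem 10 with $\epsilon\to0$. ∎

**Remark 12.** Theorems 8 and 10 concern block failure, and we make no claim about bit error rates. The codes of Theorem 10 contain words of weight one, which are harmless only because $\alpha$ is small. In Theorem 8, the minimum distance tends to infinity, since $F_{\mathcal C}(\alpha)\ge\frac12\alpha^{d_{\min}}$.

## IV. Numerical Results

### A. A Short Example

Let $\mathcal A$ be the $[3,2]$ even weight code, and let $\tau_1$ be a bijection onto $\mathbb F_4$. With $\kappa=L=1$, Lemma 7 gives the following $[9,4]$ codes, up to a permutation of positions:

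$$\mathcal C=\{(\mathbf a,\mathbf a',\mathbf a'):\mathbf a,\mathbf a'\in\mathcal A\},$$

$$\mathcal C'=\{(x_1,\,x_1+t,\,t,\,x_2,\,x_2+t,\,t,\,x_3,\,x_3+t,\,t):x_1,x_2,x_3,t\in\mathbb F_2\}.$$

Both have the weight enumerator $1+3z^2+3z^4+9z^6$. Their probabilities of failure agree for $|\mathcal E|\le2$, as [4, Lemma 2] requires.

Among the 84 sets of three positions, $\mathcal C$ has 18 with $\nu=1$ and one with $\nu=2$. The code $\mathcal C'$ has 21 with $\nu=1$ and none with $\nu=2$. The conditional probabilities of failure are $13/112$ and $14/112$, and

$$F_{\mathcal C'}(p)-F_{\mathcal C}(p)=\tfrac34p^3+O(p^4).$$

Thus, the hypothesis $A_w=B_w$ is already insufficient for [4, Theorem 14] at length nine.

### B. Thresholds

Table II evaluates Theorems 3 and 8 for codes that achieve the capacity of the BEC. The second column is the erasure probability at which the rate $1-\alpha$ equals the cutoff rate.

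**Table II.** Defect probabilities for codes isospectral to a capacity achieving sequence

| $\alpha$ | Masking must succeed below $2^\alpha-1$ | Masking can fail above $\varphi(\alpha)$ |
|---|---|---|
| 0.05 | 0.0353 | 0.0419 |
| 0.10 | 0.0718 | 0.0846 |
| 0.30 | 0.2311 | 0.2640 |
| 0.50 | 0.4142 | 0.4571 |
| 0.90 | 0.8661 | 0.8846 |

## V. Conclusions

Equal weight distributions preserve the duality of erasures and defects only up to a constant factor in the channel parameter. The best constant that is valid for all erasure probabilities is $\ln2$, and it is approached by codes of high rate.

Also, at every fixed erasure probability, a capacity achieving sequence can have exactly the same weight distributions as a sequence with a strictly smaller block threshold. We have not determined the largest possible loss for a fixed $\alpha$. The smallest threshold of the second sequence lies between $2^\alpha-1$ and $\varphi(\alpha)$.

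## Appendix: Derivation of (4)

Let $\gamma=\sqrt2-1$ and $x=1+\gamma\alpha$. Then $r_0=2\log_2x$ and $q=2(1-x^{-2})$. Thus, (4) is equivalent to

$$G(\alpha):=3\ln x-\tfrac12\ln(1+\alpha^2)-2(1-x^{-2})\ln2>0.$$

We have $G(0)=G(1)=0$. Differentiation gives

$$x^3(1+\alpha^2)G'(\alpha)=\gamma(3-4\ln2)+(6\gamma^2-1)\alpha+\gamma(3\gamma^2-4\ln2)\alpha^2+3\gamma^2\alpha^3+2\gamma^3\alpha^4.$$

The coefficients have signs $+,+,-,+,+$. By Descartes' rule of signs, this polynomial has at most two positive roots, counted with multiplicity.

It is positive at zero and for large $\alpha$. At $\alpha=1$, it equals $2\gamma(6-4\ln2)-2\sqrt2<-0.15$. Hence, it has exactly one root in $(0,1)$. The function $G$ first increases and then decreases on $[0,1]$, so it is positive on $(0,1)$.
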